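# A Short Proof of the Bias–Sensitivity Tradeoff in Exploration-Conscious Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must explore with a fixed probability can take this into account when it plans. Shani, Efroni and Mannor showed that the loss of such an agent is at most the sum of two terms: a bias, which grows with the exploration probability, and a sensitivity to approximation errors, which shrinks with it. Their proof builds a surrogate Markov Decision Process, identifies its optimal Bellman operator, and develops a total-variation bound for greedy policies. In this work we prove the same theorem, with the same assumptions and constants, without these tools. The proof is three lines long, given a two-line observation on the evaluation of a fixed policy. We further show that the two terms can be attained simultaneously. For Gaussian exploration the same argument applies, and it corrects two constants in the published statement.

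## 1 Introduction

Many Reinforcement Learning (RL) algorithms explore by a fixed rule. In the most common one, the agent drops its own choice with probability $\alpha$ and follows a given policy $\pi_0$. When $\pi_0$ is uniform, this is $\epsilon$-greedy exploration. The best policy for an agent that is interrupted in this way is generally not the optimal policy of the original problem, and algorithms that learn it go back at least to John (1994).

Shani, Efroni and Mannor (2019) named this policy *$\alpha$-optimal* and asked what is lost by aiming at it. Their main theorem (Theorem 4 in their paper) considers an agent that knows the $\alpha$-optimal value up to an error $\delta$, acts greedily w.r.t. its estimate, and keeps exploring. Its loss is at most

$$\frac{\alpha\cdot L+(1-\alpha)\cdot 2\gamma\delta}{1-\gamma},$$

where $\gamma$ is the discount factor and $L$ is the largest cost of a single step of $\pi_0$.

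The original proof treats the $\alpha$-optimal value as the fixed point of a nonlinear operator. Here we use only its definition: it is the value of one exploring policy, and no other exploring policy has a larger value. Our contributions are the following:

- We prove the theorem in full from the linear equation $v^\pi=r^\pi+\gamma P^\pi v^\pi$ (Theorem 2; the complete proof is Appendix A).
- We give an example in which the sum of the two terms is attained, for every choice of the parameters (Proposition 3).
- We prove the Gaussian counterpart of the theorem in the same way. Its published form is false, and we replace its two constants $1/2$ by $\sqrt{2/\pi}$ (Theorem 4 and Proposition 5).

## 2 Preliminaries

We work with a discounted Markov Decision Process (MDP) with a finite state space $\mathcal S$, an action space $\mathcal A$, transitions $P(s'\mid s,a)$, rewards $r(s,a)\in[0,R_{\max}]$ and a discount factor $\gamma\in[0,1)$ (Puterman, 1994). Policies are stationary and may be stochastic. Inequalities between vectors are component-wise, a scalar stands for the corresponding constant vector, and $\|\cdot\|$ is the max norm.

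Averaging over $a\sim\pi(\cdot\mid s)$ gives the reward vector $r^\pi$ and the stochastic matrix $P^\pi$ of a policy $\pi$. Write $T^\pi v=r^\pi+\gamma P^\pi v$. The value $v^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^tr^\pi$ satisfies

$$v^\pi=T^\pi v^\pi. \tag{1}$$

Since $P^\pi$ is stochastic,

$$\|T^\pi v-T^\pi v'\|\le\gamma\|v-v'\|. \tag{2}$$

We denote by $\pi^*$ a deterministic optimal policy and by $v^*$ its value, so that $v^*\ge v^\pi$ for all $\pi$. A policy $\pi_g$ is *greedy* w.r.t. $v$, written $\pi_g\in\mathcal G(v)$, if $T^{\pi_g}v\ge T^\pi v$ for all $\pi$.

Fix $\alpha\in[0,1]$ and a policy $\pi_0$. An agent that chooses $\pi$ and explores in fact plays the *mixture* $\bar\pi\triangleq(1-\alpha)\pi+\alpha\pi_0$, which Shani et al. denote by $\pi^\alpha(\pi,\pi_0)$. By linearity of expectation,

$$T^{\bar\pi}=(1-\alpha)T^\pi+\alpha T^{\pi_0}. \tag{3}$$

## 3 The tradeoff for the $\alpha$-optimal criterion

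In this section we recall the criterion, state the one lemma we need, and then state the theorem and explain its proof.

A policy $\pi^*_\alpha$ is *$\alpha$-optimal* if its mixture is the best one. The value of this mixture is the *$\alpha$-optimal value*:

$$v^*_\alpha\triangleq v^{\bar\pi^*_\alpha}\ge v^{\bar\pi}\quad\text{for all }\pi. \tag{4}$$

The statement of the theorem presupposes that such a policy exists. Appendix B verifies this, and checks that (4) agrees with the description of $v^*_\alpha$ as the optimal value of a surrogate MDP.

### 3.1 From a one-step loss to a total loss

If a policy loses at most $c$ in one step, measured against a vector $v$, then it loses at most $c/(1-\gamma)$ in total (see proof in Appendix A).

**Lemma 1.** *Let $\pi$ be a policy, $v\in\mathbb R^{\mathcal S}$ and $c\in\mathbb R$. If $v-T^\pi v\le c$, then $v-v^\pi\le c/(1-\gamma)$. The same holds with both inequalities reversed.*

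### 3.2 The performance bound

**Definition 1** (Shani et al., 2019). The cost of one step of $\pi_0$ at state $s$ is $L(s)\triangleq v^*(s)-T^{\pi_0}v^*(s)$, and $L\triangleq\max_sL(s)$.

We can now state the main theorem (see proof in Appendix A).

**Theorem 2** (Shani et al., 2019, Theorem 4). *Let $\alpha\in[0,1]$, let $\hat v$ satisfy $\|v^*_\alpha-\hat v\|=\delta$, and let $\pi_g\in\mathcal G(\hat v)$. Then*

$$\|v^*-v^{\bar\pi_g}\|\le\underbrace{\frac{\alpha L}{1-\gamma}}_{\text{Bias}}+\underbrace{\frac{2(1-\alpha)\gamma\delta}{1-\gamma}}_{\text{Sensitivity}}.$$

The proof passes from the optimal policy to the agent's policy in three moves,

$$\pi^*\ \longrightarrow\ \bar\pi^*\ \longrightarrow\ \bar\pi^*_\alpha\ \longrightarrow\ \bar\pi_g .$$

The first move changes a fraction $\alpha$ of the decisions, at a cost of at most $L$ each. The second move loses nothing, by definition (4). The third changes the remaining fraction $1-\alpha$, at a cost of at most $2\gamma\delta$ each. Lemma 1 adds up these costs over time.

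Two extensions need no further work. First, the one-step costs are computed state by state. For a state-dependent $\alpha(s)$, the two numerators therefore become $\max_s\alpha(s)L(s)$ and $2\gamma\delta\max_s(1-\alpha(s))$. Second, the optimality of $\pi^*_\alpha$ enters only in the middle move. The bound thus holds whenever $\hat v$ is within $\delta$ of the value of *some* mixture that is at least as good as $\bar\pi^*$.

Shani et al. showed that each term is tight, using a different MDP for each. One MDP attains both (see proof in Appendix C).

**Proposition 3.** *For every $\alpha\in[0,1]$, $\gamma\in[0,1)$ and $L,\delta\ge0$, there are a two-state MDP and $\pi_0,\hat v,\pi_g$ with these parameters for which Theorem 2 holds with equality.*

## 4 The tradeoff in continuous control

We now apply the same three moves to Gaussian exploration. Let $\mathcal A=\mathbb R^n$ and $\sigma\in(0,\infty)^n$. For a *mean policy* $\mu:\mathcal S\to\tilde{\mathcal A}$, let $\pi_{\mu,\sigma}$ draw its action at $s$ from $\mathcal N(\mu(s),\operatorname{diag}(\sigma_i^2))$. The set $\tilde{\mathcal A}$ of allowed means is compact, and we assume it contains the actions of $\pi^*$. This is the case, for instance, when actions are clipped to a box $\tilde{\mathcal A}$.

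A mean policy $\mu^*_\sigma$ is *$\sigma$-optimal* if it maximizes $v^{\pi_{\mu,\sigma}}$ at all states, and $v^*_\sigma$ is the maximum. A mean policy is *greedy* w.r.t. $v$ if it maximizes $T^{\pi_{\mu,\sigma}}v$. Any mean policy that is greedy w.r.t. $v^*_\sigma$ can serve as $\mu^*_\sigma$ (Appendix B).

**Definition 2** (Shani et al., 2019). Suppose that for all $s,a,a'$,

$$|r(s,a)-r(s,a')|\le L_r\|a-a'\|_1,\qquad \|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|_1\le L_p\|a-a'\|_1 .$$

We then set $\mathcal L\triangleq(1-\gamma)L_r+\gamma L_pR_{\max}$.

The following is the Gaussian counterpart of Theorem 2 (see proof in Appendix D).

**Theorem 4.** *Let $\|v^*_\sigma-\hat v\|=\delta$ and let $\hat\mu$ be greedy w.r.t. $\hat v$. Put*

$$\kappa=\sqrt{2/\pi},\qquad d(s)=\Big(\sum_i\frac{(\mu^*_\sigma(s)-\hat\mu(s))_i^2}{\sigma_i^2}\Big)^{1/2},\qquad d=\max_sd(s).$$

*Then*

$$\|v^*-v^*_\sigma\|\le\frac{\kappa\,\mathcal L\|\sigma\|_1}{(1-\gamma)^2},\qquad \|v^*_\sigma-v^{\pi_{\hat\mu,\sigma}}\|\le\frac{\gamma\delta\min\{\kappa d,2\}}{1-\gamma}, \tag{5}$$

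*and $\|v^*-v^{\pi_{\hat\mu,\sigma}}\|$ is at most the sum of the two bounds.*

Theorem 8 of Shani et al. states the sum with $1/2$ in place of $\kappa\approx0.798$ in both terms. For the bias, their Appendix K in fact derives $\kappa$. For the sensitivity, their argument needs the $\ell_1$ distance between two Gaussians, for which Pinsker's inequality gives $d$ rather than $d/2$. The next result shows that a correction is necessary (see proof in Appendix E).

**Proposition 5.** *Neither inequality in (5) holds with a constant smaller than $\kappa$. The bound on $\|v^*-v^{\pi_{\hat\mu,\sigma}}\|$ with $1/2$ in place of $\kappa$ fails already for $\delta=0$.*

## 5 Relation to existing work

Theorem 2 and its split into bias and sensitivity are due to Shani et al. (2019), and theirs is the only earlier proof of the full statement that we know of. They first show that the criterion is equivalent to a surrogate MDP (their Lemma 1) and identify the optimal Bellman operator of that MDP (their Proposition 2). They then prove a total-variation bound for greedy policies through an eight-term decomposition (their Appendix G). Finally, they specialize this bound to mixtures and treat the bias by a separate contraction argument (their Appendix H). The proof given here omits the first three of these steps. It applies no optimal Bellman operator, and both terms come from the same lemma.

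The individual ingredients are known, and our contribution is to show that they suffice. Lemma 1 is standard. It is the max-norm form of the performance difference identity (Kakade and Langford, 2002), which Shani et al. themselves use for a different result, on policy improvement. Arguing at a worst state, and charging $2\gamma\delta$ for a greedy step, is the method of Singh and Yee (1994), whose bound is the case $\alpha=0$; see also Bertsekas and Tsitsiklis (1996, Proposition 6.1). That the reference policy in this step need not be optimal is familiar from approximate policy iteration (Bertsekas and Tsitsiklis, 1996, Section 6.2).

The middle move appears in Arumugam et al. (2018, Lemma 2), who compare the best $\epsilon$-greedy policy with the $\epsilon$-greedy version of $\pi^*$. They then expand the values as series and obtain a bias bound in terms of $R_{\max}$ rather than $L$. The mixture criterion was later studied as a model of partial adherence to advice by Grand-Clément and Pauphilet (2022). In continuous control, Montenegro et al. (2024, Theorem 5.2) bound the effect of general white action noise by a term of order $\sigma/(1-\gamma)^2$, under different Lipschitz assumptions. The one-step Lipschitz estimate in our Appendix D is that of Shani et al., and the two-state examples in Appendices C and E are adapted from their tightness example.

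## 6 Summary

The bias–sensitivity tradeoff follows from policy evaluation and the definition of the $\alpha$-optimal policy. Its weights, $\alpha$ and $1-\alpha$, are the fractions of decisions changed in two successive modifications of the optimal policy, and the resulting bound is exact in the worst case. The same argument covers Gaussian noise, with the best constant in each term separately. We do not claim that the sum of the two Gaussian terms is tight, and we have not revisited the learning algorithms of Shani et al. or their convergence.

## References

Arumugam, D., Abel, D., Asadi, K., Gopalan, N., Grimm, C., Lee, J. K., Lehnert, L., and Littman, M. L. Mitigating planner overfitting in model-based reinforcement learning. arXiv:1812.01129, 2018.

Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Grand-Clément, J. and Pauphilet, J. The best decisions are not the best advice: Making adherence-aware recommendations. arXiv:2209.01874, 2022.

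John, G. H. When the best move isn't optimal: Q-learning with exploration. In *AAAI*, 1994.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Montenegro, A., Mussi, M., Metelli, A. M., and Papini, M. Learning optimal deterministic policies with stochastic policy gradients. In *ICML*, 2024. arXiv:2405.02235.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Shani, L., Efroni, Y., and Mannor, S. Exploration conscious reinforcement learning revisited. In *ICML*, 2019. arXiv:1812.05551.

Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

## Appendix A: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $m$ be the largest entry of $v-v^\pi$. By (1),

$$v-v^\pi=(v-T^\pi v)+\gamma P^\pi(v-v^\pi)\le c+\gamma m .$$

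Hence $m\le c+\gamma m$. For the reversed claim, take the smallest entry. ∎

*Proof of Theorem 2.* Write $u=v^*_\alpha$. By (1), $v^*=T^{\pi^*}v^*$ and $u=T^{\bar\pi^*_\alpha}u$. Thus, by (3),

$$v^*-T^{\bar\pi^*}v^*=\alpha\,(v^*-T^{\pi_0}v^*)\le\alpha L, \tag{6}$$

$$u-T^{\bar\pi_g}u=(1-\alpha)(T^{\pi^*_\alpha}u-T^{\pi_g}u)\le(1-\alpha)\,2\gamma\delta. \tag{7}$$

The last inequality holds because $T^{\pi^*_\alpha}\hat v-T^{\pi_g}\hat v\le0$ by greediness, and replacing $\hat v$ by $u$ changes each of the two terms by at most $\gamma\delta$, by (2). Since $u\ge v^{\bar\pi^*}$ by (4), applying Lemma 1 to (6) and (7) gives

$$0\le v^*-v^{\bar\pi_g}\le(v^*-v^{\bar\pi^*})+(u-v^{\bar\pi_g})\le\frac{\alpha L+2(1-\alpha)\gamma\delta}{1-\gamma}.\qquad∎$$

## Appendix B: The criteria are well defined

This appendix concerns only the definitions. We make the usual assumption under which maxima over actions are attained: $\mathcal A$ is finite, or it is compact and $r,P$ are continuous in the action.

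The function $\pi\mapsto\sum_sv^{\bar\pi}(s)$ is continuous on the compact set $\mathcal A^{\mathcal S}$ of deterministic policies. Let $\pi_1$ maximize it, let $u=v^{\bar\pi_1}$, and let $\pi_2\in\mathcal G(u)$ be deterministic. By (3),

$$T^{\bar\pi}u\le T^{\bar\pi_2}u\quad\text{for all }\pi. \tag{8}$$

Taking $\pi=\pi_1$ gives $u\le T^{\bar\pi_2}u$, so $u\le v^{\bar\pi_2}$ by Lemma 1. The choice of $\pi_1$ forces $u=v^{\bar\pi_2}$. The right side of (8) is therefore $u$, and the reversed form of Lemma 1 gives $u\ge v^{\bar\pi}$ for all $\pi$. Hence $\pi_1$ and $\pi_2$ are $\alpha$-optimal. The case $\alpha=0$ gives $\pi^*$.

The same argument applies to mean policies $\mu\in\tilde{\mathcal A}^{\mathcal S}$, with $\pi_{\mu,\sigma}$ in place of $\bar\pi$. Continuity then follows from Definition 2, and (8) is the definition of a greedy mean policy. Thus a $\sigma$-optimal mean policy exists, and every mean policy that is greedy w.r.t. $v^*_\sigma$ is $\sigma$-optimal.

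Finally, the surrogate MDP of Shani et al. has rewards $(1-\alpha)r(s,a)+\alpha r^{\pi_0}(s)$ and transitions $(1-\alpha)P(\cdot\mid s,a)+\alpha P^{\pi_0}(\cdot\mid s)$. In that MDP a policy $\pi$ has reward vector $r^{\bar\pi}$ and matrix $P^{\bar\pi}$, and hence value $v^{\bar\pi}$. Its optimal value is therefore the vector $v^*_\alpha$ of (4).

## Appendix C: Proof of Proposition 3

Let $R=\max\{L,2\gamma\delta\}$. The states are $s_0$ and $s_1$, and both have the same three actions:

| Action | Reward | Next state |
|---|---|---|
| $a_*$ | $R$ | $s_1$ |
| $a_0$ | $R-L$ | $s_1$ |
| $a_g$ | $R-2\gamma\delta$ | $s_0$ |

Let $\pi_0$ always play $a_0$. Rewards do not depend on the state, so always choosing $a_*$ is both optimal and $\alpha$-optimal. Hence $v^*=R/(1-\gamma)$, the cost in Definition 1 equals $L$ at both states, and $v^*_\alpha$ is the constant $u=(R-\alpha L)/(1-\gamma)$.

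Set $\hat v(s_0)=u+\delta$ and $\hat v(s_1)=u-\delta$. The one-step lookahead $r+\gamma\hat v(\text{next state})$ equals $R+\gamma u-\gamma\delta$ for both $a_*$ and $a_g$, and it is smaller by $L$ for $a_0$. The policy $\pi_g$ that always plays $a_g$ is therefore greedy, and

$$v^{\bar\pi_g}=\frac{R-\alpha L-2(1-\alpha)\gamma\delta}{1-\gamma}.\qquad∎$$

## Appendix D: Proof of Theorem 4

Write $u=v^*_\sigma$, and let $\rho_1,\rho_2,\rho_3$ be the Gaussian policies with means $\pi^*,\mu^*_\sigma,\hat\mu$, respectively. Let $Z$ be a standard normal variable, so that $\mathbb E|Z|=\kappa$.

*Bias.* Let $q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v^*(s')$. Since $\|v^*\|\le R_{\max}/(1-\gamma)$, the function $q^*(s,\cdot)$ is $\frac{\mathcal L}{1-\gamma}$-Lipschitz w.r.t. $\|\cdot\|_1$. Thus

$$(v^*-T^{\rho_1}v^*)(s)=\mathbb E_{a\sim\rho_1(\cdot\mid s)}\big[q^*(s,\pi^*(s))-q^*(s,a)\big]\le\frac{\kappa\,\mathcal L\|\sigma\|_1}{1-\gamma}.$$

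Lemma 1 and $v^{\rho_1}\le u\le v^*$ give the first inequality in (5).

*Sensitivity.* We have $u=T^{\rho_2}u$ and $T^{\rho_2}\hat v\le T^{\rho_3}\hat v$. Therefore

$$u-T^{\rho_3}u\le(T^{\rho_2}u-T^{\rho_3}u)-(T^{\rho_2}\hat v-T^{\rho_3}\hat v)=\gamma(P^{\rho_2}-P^{\rho_3})(u-\hat v).$$

At state $s$ the right side is at most $\gamma\delta\int|\rho_2(a\mid s)-\rho_3(a\mid s)|\,da$. Translate the action space, rescale coordinate $i$ by $\sigma_i$, and rotate. The integral becomes the $\ell_1$ distance between the densities of $\mathcal N(0,1)$ and $\mathcal N(d(s),1)$. These cross at $d(s)/2$, so the distance is

$$2\Pr\big(|Z|\le d(s)/2\big)\le\min\{\kappa d,2\},$$

where we used that the density of $Z$ is at most $\kappa/2$. Lemma 1 and $v^{\rho_3}\le u$ give the second inequality in (5). The last claim is the triangle inequality. ∎

## Appendix E: Proof of Proposition 5

Both examples have $n=1$, and $Z$ is again a standard normal variable.

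*Bias.* Take a single state, $\tilde{\mathcal A}=[-1,1]$ and $r(a)=\max\{0,1-|a|\}$. Then $L_r=1$, $L_p=0$ and $\mathcal L=1-\gamma$. The expected reward of a mean $\mu$ is $\int_0^1\Pr(|\mu+\sigma Z|<t)\,dt$, which is largest at $\mu=0$. Hence

$$v^*-v^*_\sigma=\frac{\mathbb E\min\{\sigma|Z|,1\}}{1-\gamma}=\frac{\mathcal L\sigma}{(1-\gamma)^2}\;\mathbb E\min\{|Z|,1/\sigma\}.$$

The last expectation tends to $\kappa$ as $\sigma\to0$, so $\kappa$ cannot be lowered. For $\delta=0$ the left side is the agent's entire loss. As $\kappa>1/2$, this also proves the second claim.

*Sensitivity.* Let $\gamma,\delta,d>0$, $\sigma=1$ and $\tilde{\mathcal A}=[0,d]$. Let $h:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz, with $h(0)=0$ and $h(d)=1$. There are two states. In both, action $a$ earns $2\gamma\delta h(a)$, and leads to $s_1$ with probability $h(a)$ and to $s_0$ otherwise. The mean $\mu^*_\sigma\equiv d$ is $\sigma$-optimal, and its value is a constant $u$.

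Set $\hat v(s_0)=u+\delta$ and $\hat v(s_1)=u-\delta$. Every action has the same lookahead,

$$2\gamma\delta h(a)+\gamma\big(u+\delta-2\delta h(a)\big)=\gamma(u+\delta),$$

so $\hat\mu\equiv0$ is greedy. Its loss relative to $u$ is

$$\frac{2\gamma\delta}{1-\gamma}\;\mathbb E\big[h(d+Z)-h(Z)\big].$$

As $h$ approaches the indicator of $(d/2,\infty)$, this tends to $\frac{\gamma\delta}{1-\gamma}\cdot2\Pr(|Z|\le d/2)$. Since $2\Pr(|Z|\le d/2)/d\to\kappa$ as $d\to0$, the constant cannot be lowered here either. ∎
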